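# A short proof of almost sure convergence for penalized stochastic gradient methods with expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao's penalized stochastic gradient (PSG) method solves convex programs with an expectation constraint by weighting a penalty step with a moving average of sampled constraint values. We give a short proof that its iterates converge almost surely to an optimal solution. The proof consists of one recursion, obtained by completing a square, and the Robbins–Siegmund theorem. It needs neither a prior bound on the moving average nor a proof that the average is consistent. Three hypotheses of the original theorem drop out, and the larger stepsizes now allowed improve the expected rate from $\mathcal O(K^{-1/8+\varepsilon})$ to $\mathcal O(K^{-1/4+\varepsilon})$. The same recursion gives convergence of the mini-batch method without smoothness.

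**Keywords:** Stochastic convex optimization, expectation constraints, penalty methods, almost sure convergence.

## 1 Introduction

Our subject is the convex stochastic program

$$\begin{array}{ll}\min\limits_{x\in\mathcal C} & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & g(x):=\mathbb E[G(x,\xi)]\le 0,\end{array}\tag{1.1}$$

where $\mathcal C\subseteq\mathbb R^n$ is closed and convex and $\xi$ is a random vector. We suppose that (1.1) has a solution, that independent copies of $\xi$ can be drawn, and that a measurable oracle supplies the value $G(x,\xi)$ and stochastic subgradients $F'(x,\xi)$, $G'(x,\xi)$.

Since $g$ is known only through samples, one cannot project onto the feasible set. The switching method of Lan and Zhou [6] and the multiplier method of Zhang, Zhang, Wu and Xiao [15] avoid this projection and attain expected errors of order $K^{-1/2}$ after $K$ iterations. Xiao's PSG method [13] combines a quadratic penalty with the moving average used in stochastic compositional gradient descent [12]. Its main convergence theorem [13, Theorem 3.6] states that the iterates themselves converge almost surely to a solution. Almost sure convergence is also known for primal–dual methods that track constraint values [7, 10]. For smooth nonconvex problems, Curtis, Guo and Robinson [4] recently obtained complexity bounds for a quadratic penalty method with a variance-reduced constraint estimate.

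The only proof of Xiao's theorem known to us is the original one. It treats the moving average as a perturbation to be controlled separately. It bounds the moments of the penalty weight and of the increments, estimates two cross terms, shows that the tracking error tends to zero, and assembles a supermartingale [13, Lemmas 3.1–3.5]. The tracking step requires a further convergence theorem [13, Lemma A.1]. The mini-batch method takes six more lemmas and the coupled supermartingale theorem of [11].

We start instead from the identity

$$\tfrac12[a]_+^2=\max_{s\ge0}\left(sa-\tfrac12s^2\right).\tag{1.2}$$

Measured in units of the stepsize, a penalty step with weight $s$ gains $s\,g(x)$. Its second-order cost, including the disturbance it causes in the tracking error, is at most $s^2/2$. The net gain is therefore at least the expression maximized in (1.2), and an inexact weight loses only half the square of its error. The contraction of the moving average pays for this loss. Thus the size of the weight never has to be estimated.

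This has three consequences. First, Xiao's theorem follows from a single recursion (Lemma 3.1), and the three hypotheses listed in (3.2) below are unnecessary. Second, the basic method attains the rate that [13] obtains for convex problems only with a smooth objective and growing batches. Third, the mini-batch theorem [13, Theorem 4.7] follows from the same recursion.

Several ingredients are borrowed. Adding a squared tracking error to a distance is the approach of [12, 13], and our estimate (3.7) is a form of the argument of [12, Lemma 2]. Cancelling the drift of a tracked quantity against a descent term is familiar from single-timescale analyses of smooth nested problems [1, 5]. The interpretation of such estimates through conjugate duality appears in [14, 16]. Exact penalization is classical [2], as is the use of a countable dense set of solutions [3, 12]. Our contribution is to carry out the cancellation for nonsmooth PSG by means of (1.2).

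Section 2 collects the tools. Section 3 proves the main theorem and derives the rate, and Section 4 treats mini-batches. Appendix A shows that a variance condition used tacitly in [13] cannot simply be omitted.

### 1.1 Notations

We write $[t]_+=\max(t,0)$. The feasible set, solution set and optimal value of (1.1) are $\Phi$, $X^*$ and $f^*$. We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Relations between random variables hold with probability 1.

## 2 Preliminaries

Let $h$ be continuously differentiable and $\lambda$-strongly convex on $\mathcal C$. Its Bregman distance and prox-mapping are

$$V(x,z):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle,\qquad \mathcal P_x(d):=\arg\min_{y\in\mathcal C}\{\langle d,y\rangle+V(x,y)\}.$$

Dividing $h$ and the stepsizes $\alpha_k,\gamma_k$ below by $\lambda$ changes neither the iterates nor our assumptions. We therefore take $\lambda=1$, so that $V(x,z)\ge\frac12\|x-z\|^2$. The first lemma is standard [8].

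**Lemma 2.1.** *If $x,z\in\mathcal C$ and $x^+=\mathcal P_x(d)$, then*

$$V(x^+,z)\le V(x,z)-\langle d,x-z\rangle+\tfrac12\|d\|_*^2,\qquad \|x^+-x\|\le\|d\|_*.\tag{2.1}$$

*Proof.* The optimality condition $\langle d+\nabla h(x^+)-\nabla h(x),z-x^+\rangle\ge0$ rearranges to

$$V(x^+,z)\le V(x,z)-\langle d,x-z\rangle+\big(\langle d,x-x^+\rangle-V(x,x^+)\big).$$

The last bracket is at most $\frac12\|d\|_*^2$. This gives the first inequality, and $z=x$ gives the second. □

The next lemma is the quantitative form of (1.2).

**Lemma 2.2.** *If $a,t\in\mathbb R$ and $s=[t]_+$, then*

$$sa-\tfrac12s^2\ge\tfrac12[a]_+^2-\tfrac12(t-a)^2.$$

*Proof.* For $t\ge0$ the left side equals $\frac12a^2-\frac12(t-a)^2$. For $t<0$ it is zero, and $[a]_+\le|t-a|$. □

The convergence proofs quote only the following result of Robbins and Siegmund [9].

**Theorem 2.3.** *Let $\zeta_k,u_k\ge0$ be integrable and adapted to a filtration $\{\mathcal F_k\}$, and let $a_k,b_k\ge0$ be summable sequences of numbers. Suppose that*

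$$\mathbb E[\zeta_{k+1}\mid\mathcal F_k]\le(1+a_k)\zeta_k-u_k+b_k$$

*for all $k$ beyond a fixed index. Then, almost surely, $\zeta_k$ has a finite limit and $\sum_ku_k<\infty$.*

## 3 The basic penalized stochastic subgradient method

### 3.1 Assumptions, algorithm and the recursion

The stepsizes $\alpha_k,\gamma_k>0$ and $\beta_k\in(0,1)$ are deterministic.

> **Algorithm 1: Basic PSG [13].** Start from $x^0\in\mathcal C$ and $t_0=0$. For $k=0,1,\dots$, draw fresh independent copies $\xi^k,\eta^k$ of $\xi$ and set
> $$\begin{aligned}t_{k+1}&=(1-\beta_k)t_k+\beta_kG(x^k,\xi^k),\\ x^{k+1}&=\mathcal P_{x^k}\big(\alpha_kF'(x^k,\xi^k)+\gamma_k[t_{k+1}]_+G'(x^k,\eta^k)\big).\end{aligned}\tag{3.1}$$

**Assumption 1.** *There are constants $M\ge1$ and $\sigma\ge0$ such that, for all $x\in\mathcal C$:*

(A.1) *$\mathbb E[F'(x,\xi)]$ and $\mathbb E[G'(x,\xi)]$ are subgradients at $x$ of the convex functions $f,g:\mathcal C\to\mathbb R$;*

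(A.2) *$\mathbb E\|F'(x,\xi)\|_*^2\le M^2$ and $\mathbb E\|G'(x,\xi)\|_*^2\le M^2$;*

(A.3) *$\operatorname{Var}G(x,\xi)\le\sigma^2(1+\|x\|^2)$.*

**Assumption 2.** *For some $C_{eb}>0$, we have $\operatorname{dist}^2(x,\Phi)\le C_{eb}[g(x)]_+^2$ on $\mathcal C$.*

**Assumption 3.** *The stepsizes satisfy*

$$\frac{\gamma_k}{\beta_{k+1}}\to0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\Big(\beta_k^2+\frac{\alpha_k^2}{\gamma_k}\Big)<\infty.$$

These assumptions hold in the setting of [13, Theorem 3.6]. Conditions (A.1) and (A.2) are the oracle properties stated in [13, Sections 1 and 3.1]. Assumption 2 is unchanged, and Assumption 3 is part of the stepsize assumption there. For (A.3), the function $G(\cdot,\xi)$ in [13] has a Lipschitz constant with finite second moment $\hat C_g^2$. Hence, for $x^*\in X^*$,

$$\sqrt{\operatorname{Var}G(x,\xi)}\le\sqrt{\operatorname{Var}G(x^*,\xi)}+\hat C_g\|x-x^*\|.$$

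The variance on the right is the constant $\mathcal V_g(x^*)$ of [13], which is treated as finite throughout that paper. The theorem is false without this convention (Appendix A).

We do not use the following further hypotheses of [13], nor any monotonicity of the stepsizes:

$$\sup_{x\in\mathcal C}\mathbb E\big[[G(x,\xi)]_+^2\big]<\infty,\qquad\sum_k\frac{\gamma_k^2}{\beta_{k+1}}<\infty,\qquad\gamma_k\ge4C_{eb}\alpha_k.\tag{3.2}$$

We measure optimality by the exact penalty

$$r(x):=f(x)-f^*+\rho[g(x)]_+,\qquad\rho:=(M+1)\sqrt{C_{eb}}.$$

By (A.1) and (A.2), $f$ and $g$ are $M$-Lipschitz on $\mathcal C$. If $\bar x$ is a point of $\Phi$ nearest to $x\in\mathcal C$, Assumption 2 gives

$$r(x)\ge f(\bar x)-f^*+\|x-\bar x\|.\tag{3.3}$$

Thus $r$ is continuous, convex and nonnegative, and it vanishes exactly on $X^*$.

Let $\mathbb E_k$ denote conditional expectation given the samples drawn before iteration $k$. Induction using Assumption 1 and (2.1) shows that each $x^k$ and $t_k$ is square integrable. For $z\in X^*$, define

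$$m_k:=(1-\beta_k)\big(t_k-g(x^k)\big),\qquad\Lambda_k(z):=V(x^k,z)+m_k^2.$$

Here $m_k=\mathbb E_k[t_{k+1}]-g(x^k)$ is the bias of the estimate about to be used.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold, let $z\in X^*$, and put $\delta_k:=\beta_k^2+\alpha_k^2/\gamma_k$. There is a constant $c$, independent of $k$, such that*

$$\mathbb E_k\Lambda_{k+1}(z)\le\Lambda_k(z)-\alpha_k\big(r(x^k)+|m_k|\big)+c\,\delta_k\big(1+\Lambda_k(z)\big)\tag{3.4}$$

*whenever $\beta_{k+1}\ge8M^4\gamma_k$.*

*Proof.* Write $s=[t_{k+1}]_+$ and $e=t_{k+1}-g(x^k)$, and let $d$ be the argument of the prox-mapping in (3.1). By (A.3),

$$m_k^2\le\mathbb E_ke^2\le m_k^2+\sigma^2\beta_k^2(1+\|x^k\|^2).\tag{3.5}$$

The sample $\eta^k$ is independent of $(x^k,s)$, and $g(z)\le0\le s$. So (A.1) and (A.2) give

$$\begin{aligned}\mathbb E_k\langle d,x^k-z\rangle&\ge\alpha_k(f(x^k)-f^*)+\gamma_k\,g(x^k)\,\mathbb E_ks,\\ \mathbb E_k\|d\|_*^2&\le2M^2(\alpha_k^2+\gamma_k^2\,\mathbb E_ks^2).\end{aligned}\tag{3.6}$$

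Next, $m_{k+1}=(1-\beta_{k+1})\big(e+g(x^k)-g(x^{k+1})\big)$. By (2.1) and convexity of the square,

$$m_{k+1}^2\le\big((1-\beta_{k+1})|e|+M\|d\|_*\big)^2\le(1-\beta_{k+1})e^2+\frac{M^2}{\beta_{k+1}}\|d\|_*^2.\tag{3.7}$$

Add (3.7) to the first inequality of (2.1), use $\frac12\le M^2/\beta_{k+1}$, and apply (3.6):

$$\begin{aligned}\mathbb E_k\Lambda_{k+1}(z)\le{}&V(x^k,z)+(1-\beta_{k+1})\mathbb E_ke^2-\alpha_k(f(x^k)-f^*)\\&-\gamma_k\,g(x^k)\,\mathbb E_ks+\frac{4M^4}{\beta_{k+1}}\big(\alpha_k^2+\gamma_k^2\,\mathbb E_ks^2\big).\end{aligned}\tag{3.8}$$

If $\beta_{k+1}\ge8M^4\gamma_k$, the right side is at most

$$V(x^k,z)+\mathbb E_ke^2-\alpha_k(f(x^k)-f^*)+\frac{\alpha_k^2}{2\gamma_k}-\gamma_k\,\mathbb E_k\big[s\,g(x^k)-\tfrac12s^2+e^2\big].$$

By Lemma 2.2, the lower bound in (3.5), and the arithmetic–geometric mean inequality,

$$\begin{aligned}\gamma_k\,\mathbb E_k\big[s\,g(x^k)-\tfrac12s^2+e^2\big]&\ge\frac{\gamma_k}{2}\big([g(x^k)]_+^2+m_k^2\big)\\&\ge\alpha_k\big(\rho[g(x^k)]_++|m_k|\big)-(\rho^2+1)\frac{\alpha_k^2}{2\gamma_k}.\end{aligned}$$

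The upper bound in (3.5) and $\|x^k\|^2\le2\|z\|^2+4\Lambda_k(z)$ now give (3.4). □

### 3.2 Almost sure convergence

**Theorem 3.2.** *Under Assumptions 1–3, the iterates of Algorithm 1 converge almost surely to a point of $X^*$.*

*Proof.* By Assumption 3, (3.4) holds for all large $k$ and $\sum_k\delta_k<\infty$. Let $D$ be a countable dense subset of $X^*$. Theorem 2.3 gives an event of probability 1 on which $\Lambda_k(z)$ converges for every $z\in D$ and

$$\sum_k\alpha_k\big(r(x^k)+|m_k|\big)<\infty.$$

Fix an outcome in this event. Then $\{x^k\}$ is bounded. Since $\sum_k\alpha_k=\infty$, there is a subsequence along which $r(x^k)+|m_k|\to0$ and $x^k$ tends to some $\hat x\in\mathcal C$. Hence $r(\hat x)=0$, that is, $\hat x\in X^*$. Evaluating the limit of $\Lambda_k(z)$ along this subsequence gives

$$\limsup_k\tfrac12\|x^k-z\|^2\le\lim_k\Lambda_k(z)=V(\hat x,z),\qquad z\in D.$$

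Letting $z\to\hat x$ within $D$ shows that $x^k\to\hat x$. □

This completes the proof of [13, Theorem 3.6]. The remaining results are complements to it.

### 3.3 Expected convergence rates

For $K\ge2$, put

$$A_K:=\sum_{k=\lfloor K/2\rfloor}^{K-1}\alpha_k,\qquad\hat x^K:=\frac1{A_K}\sum_{k=\lfloor K/2\rfloor}^{K-1}\alpha_kx^k.$$

**Corollary 3.3.** *Under Assumptions 1–3,*

$$\mathbb E\big[|f(\hat x^K)-f^*|+\operatorname{dist}(\hat x^K,\Phi)\big]=\mathcal O(1/A_K).$$

*In particular, for $0<\varepsilon<1/4$, the stepsizes*

$$\alpha_k=(k+2)^{-3/4-\varepsilon},\qquad\beta_k=(k+2)^{-1/2-\varepsilon/2},\qquad\gamma_k=(k+2)^{-1/2-\varepsilon}$$

*give the rate $\mathcal O(K^{-1/4+\varepsilon})$.*

*Proof.* Take expectations in (3.4). Since $\prod_k(1+c\delta_k)<\infty$, the sequence $\mathbb E\Lambda_k(z)$ is bounded. Summing then gives $S:=\sum_k\alpha_k\mathbb E\,r(x^k)<\infty$, so $\mathbb E\,r(\hat x^K)\le S/A_K$ by convexity. By (3.3), $\operatorname{dist}(x,\Phi)\le r(x)$. Also $-M\operatorname{dist}(x,\Phi)\le f(x)-f^*\le r(x)$. This proves the first claim. The displayed stepsizes satisfy Assumption 3, and $A_K\ge\frac K2(K+1)^{-3/4-\varepsilon}$. □

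These stepsizes violate the second condition in (3.2). With the stepsizes of [13, Theorem 3.7], $A_K$ has order $K^{1/8-\varepsilon}$ and we recover the exponent found there. Both rates are slower than those of the different methods in [6, 15].

## 4 The mini-batch method

Let $N_k\ge1$ be deterministic batch sizes.

> **Algorithm 2: Mini-batch PSG [13].** Start from $x^0\in\mathcal C$ and $t_0=0$. At iteration $k$, draw fresh independent copies $\xi_1^k,\dots,\xi_{N_k}^k,\eta^k$ of $\xi$ and set
> $$t_{k+1}=(1-\beta_k)t_k+\frac{\beta_k}{N_k}\sum_{i}G(x^k,\xi_i^k),\qquad y^k=\mathcal P_{x^k}(p^k),\qquad x^{k+1}=\mathcal P_{y^k}(q^k),$$
> where $p^k=\frac{\alpha_k}{N_k}\sum_iF'(x^k,\xi_i^k)$ and $q^k=\gamma_k[t_{k+1}]_+G'(x^k,\eta^k)$.

The next theorem contains [13, Theorem 4.7] and does not require $F$ to be differentiable.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose that $\alpha_k=\mathcal O(\gamma_k)$, that $\sum_k\alpha_k=\infty$, and that*

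$$\delta_k:=\frac{\beta_k^2}{N_k}+\frac{\alpha_k^2}{\gamma_k}+\frac{\gamma_k^2}{\beta_{k+1}}$$

*is summable. Then the iterates of Algorithm 2 converge almost surely to a point of $X^*$.*

*Proof.* It suffices to establish (3.4) with this $\delta_k$, since the proof of Theorem 3.2 then applies.

Put $d=p^k+q^k$ and $\ell=\|p^k\|_*+\|q^k\|_*$. Two applications of Lemma 2.1, with $\langle q^k,x^k-y^k\rangle\le\|q^k\|_*\|p^k\|_*$, give

$$V(x^{k+1},z)\le V(x^k,z)-\langle d,x^k-z\rangle+\tfrac12\ell^2,\qquad\|x^{k+1}-x^k\|\le\ell.$$

Estimates (3.6) and (3.7) hold with $\ell$ in place of $\|d\|_*$, and (3.5) holds with $\beta_k^2/N_k$ in place of $\beta_k^2$. Hence (3.8) holds for every $k$, and (3.4) follows as before when $\beta_{k+1}\ge8M^4\gamma_k$.

For the other indices, $\gamma_k<8M^4\gamma_k^2/\beta_{k+1}$. So $\alpha_k$, $\gamma_k$ and $(\alpha_k^2+\gamma_k^2)/\beta_{k+1}$ are all $\mathcal O(\delta_k)$. By the Lipschitz continuity of $g$, (3.5), and $s\le|e|+|g(x^k)|$, the quantities $g(x^k)^2$, $m_k^2$ and $\mathbb E_ks^2$ are at most a deterministic constant times $1+\Lambda_k(z)$. Therefore $\alpha_k(\rho[g(x^k)]_++|m_k|)$ and the second line of (3.8) are both $\mathcal O\big(\delta_k(1+\Lambda_k(z))\big)$. Together with (3.5), this gives (3.4) again. □

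## 5 Conclusion

The gain and the cost of a PSG penalty step combine into the variational formula (1.2) for the quadratic penalty. Keeping them together reduces almost sure convergence to one recursion and weakens the hypotheses. We have not revisited the results of [13] on restricted strong convexity or randomly sampled multiple constraints.

## Appendix A The variance condition

The example below satisfies every hypothesis of [13, Theorem 3.6] except the tacit finiteness of $\mathcal V_g(x^*)$. It is not used in the proofs above.

Let $\xi\le1$ be a real random variable with $\mathbb E\xi=0$ and $\mathbb E[|\xi|\log(1+|\xi|)]=\infty$. In the Euclidean plane, with $h=\frac12\|\cdot\|_2^2$ and $x=(u,v)$, take

$$\mathcal C=[1,\infty)\times[0,1],\qquad F(x,\xi)=v^2/u,\qquad G(x,\xi)=\xi-v.$$

Both functions are convex with bounded gradients on $\mathcal C$, and $[G]_+\le1$. We have $\Phi=\mathcal C$, so Assumption 2 holds with $C_{eb}=1$, and $X^*=[1,\infty)\times\{0\}$. With $w_k=1/(k+2)$, the decreasing stepsizes

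$$\alpha_k=\tfrac14w_k^{15/16},\qquad\beta_k=w_k^{9/16},\qquad\gamma_k=w_k^{13/16}$$

satisfy Assumption 3 and (3.2).

**Proposition A.1.** *In this example, the probability that Algorithm 1 converges to a point of $X^*$ is zero.*

*Proof.* We first show that $\sum_kw_k\xi^k=+\infty$ almost surely. Let $\tilde\xi^k=\xi^k\mathbf 1_{\{|\xi^k|\le k+2\}}$. Since $\mathbb E|\xi|<\infty$, the Borel–Cantelli lemma gives $\tilde\xi^k=\xi^k$ eventually. Moreover $\sum_kw_k^2\,\mathbb E(\tilde\xi^k)^2\le2\mathbb E|\xi|$, so the series of independent centered terms $\sum_kw_k(\tilde\xi^k-\mathbb E\tilde\xi^k)$ converges almost surely. The assertion follows because our choice of $\xi$ gives

$$\sum_kw_k\,\mathbb E\tilde\xi^k=\mathbb E\Big[|\xi|\sum_{k:\,k+2<|\xi|}w_k\Big]=\infty.$$

Now consider a trajectory $x^k=(u_k,v_k)$ converging to a point of $X^*$. From $u_{k+1}=u_k+\alpha_kv_k^2/u_k^2$ we get $\sum_k\alpha_kv_k^2<\infty$. As $\sum_kw_k^2/\alpha_k<\infty$, the Cauchy–Schwarz inequality gives $\sum_kw_kv_k<\infty$.

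For large $k$ we have $v_{k+1}<1$, and hence $v_{k+1}\ge v_k-\gamma_kv_k+\gamma_kt_{k+1}$. The update of $t_k$ can be written as $\xi^k=v_k+t_{k+1}+(\beta_k^{-1}-1)(t_{k+1}-t_k)$. Combining the two gives

$$w_k\xi^k\le2w_kv_k+w_k^{3/16}(v_{k+1}-v_k)+\big(w_k^{7/16}-w_k\big)(t_{k+1}-t_k).$$

The coefficients of both differences are positive and eventually decreasing, while $v_k\le1$ and $t_k\le1$. Summation by parts shows that the partial sums of $\sum_kw_k\xi^k$ are bounded above. By the first paragraph, such trajectories have probability zero. □
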